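# Metric *k*-median Problem: Ratio 8/3 + ε in Nearly Optimal Time on Balanced Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of $n$ points in a metric space is α-balanced if every subset of some optimal *k*-median solution has at least $\alpha n/k$ points. For such inputs, Wang and Zhang stated an expected ratio $O(\ln(\ln k/\alpha))$ in time $O([\frac{k}{\alpha}\ln k]^2n)$. We give a randomized algorithm which, given α and a distance oracle, returns at most $k$ centers of cost at most $(8/3+\varepsilon)OPT$ with probability at least $1-\delta$. Its running time is $k^2/\alpha$ times a fixed polynomial in $1/\varepsilon$ and $\ln(k/(\alpha\delta))$, and does not depend on $n$. For $k\ge2$, $\alpha\le1/8$ and sufficiently large $n$, we prove that every finite ratio requires $\Omega(k^2/\alpha)$ distance queries. In this range and for fixed ε, the time is therefore optimal up to logarithmic factors.

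**Keywords:** *k*-median, randomized algorithm, sublinear time, branching process, approximation ratio.

## 1. INTRODUCTION

In the metric *k*-median problem we are given a set $P$ of $n\ge k$ points with a metric $d$. We seek a set $S\subseteq P$ of at most $k$ centers that minimizes $cost(S)=\sum_{x\in P}d(x,S)$. The minimum is denoted by $OPT$. We call $P$ *α-balanced* if some optimal solution divides it, by nearest centers, into $k$ subsets of at least $\alpha n/k$ points each. A distance query, an arithmetic operation and a random draw each take unit time.

Local search gives ratio $3+\varepsilon$ in polynomial time [3]. Recent work reached $2+\varepsilon$ [4] and 1.95 [5], and a preprint [6] obtains $1+2/e+\varepsilon$. These algorithms read the whole input. Mettu and Plaxton [7] obtained a constant ratio in $O(nk)$ time for a wide range of parameters, and showed that general inputs require this much time.

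Balanced inputs allow faster algorithms. Meyerson, O'Callaghan and Plotkin [8] obtained a constant ratio in time about $k^5/\alpha^2$. Uniform sampling was studied further by Czumaj and Sohler [9], and by Huang, Jiang and Lou [10], who also proved an $\Omega(1/\alpha)$ lower bound. Restricting the centers to a sample can double the cost. So even [6], applied to a sample as a black box, guarantees no better than $2+4/e>3.47$.

Wang and Zhang [1] ran the reverse greedy algorithm, analyzed in [2], on a uniform sample. Their main theorem states the expected ratio $2\ln\left(\frac{(2+\sqrt3)\ln(2k)}{\alpha}-1\right)+2$, in time $O([\frac k\alpha\ln k]^2n)$. (For a sample of size $m$, their deletion estimates add up to $2\sum_{i\le m-k}1/i$, from which we could not recover the stated ratio. We do not use their theorem.)

In this paper we obtain ratio $8/3+\varepsilon$ on α-balanced inputs, with α known, in time $k^2/\alpha$ up to factors polynomial in $1/\varepsilon$ and logarithms (Theorem 9). We prove a matching lower bound on the time for $k\ge2$, $\alpha\le1/8$ and large $n$ (Theorem 10). We know of no published algorithm for this problem with ratio below 3 and time polynomial in $k/\alpha$ alone.

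The algorithm opens each point at a rate close to the expected decrease of that point's own distance, divided by a price. A branching process produces these rates while visiting only about $k$ points. We borrow several ideas:

- Prices and distance savings come from facility location [13, 14].
- Charging subsets without a center to repeated choices in other subsets comes from analyses of *k*-means++ [11, 12, 15].
- Driving many adaptive draws by one Poisson process is the soft local time method of Popov and Teixeira [16].

Section 2 reduces the problem to bounded distances. Section 3 gives the algorithm and its analysis, and Section 4 gives the lower bound.

## 2. A REDUCTION TO BOUNDED DISTANCES

Fix a balanced optimum $O=\{o_1,\dots,o_k\}$ with subsets $P_1,\dots,P_k$, and put $s_0=\alpha n/k$. Let $0<\varepsilon,\delta<1/2$, and let γ be ε divided by a large absolute constant. Constants hidden in $O(\cdot)$ are absolute. For a large constant $C_1$, put
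$$m=\left\lceil C_1\frac{k}{\alpha\gamma}\ln\frac{2k}{\delta}\right\rceil .$$
A set $A\subseteq P$ of at most $k$ points and a number $\Delta\ge0$ form an *adequate pair* if
$$\sum_{x\in P}\min\{1,d(x,A)/\Delta\}\le\gamma s_0 .$$
Here $0/0=0$, and $t/0=\infty$ for $t>0$.

We use one known algorithmic result [11, 12]. On $m$ points, choose a first center uniformly and each further center with probability proportional to its distance from those already chosen. This gives at most $k$ centers in time $O(mk)$, with expected cost $O(\ln 2k)$ times the *k*-median optimum.

***Theorem 1:*** In time $O(mk\ln(1/\delta))$ we can compute $\Delta\ge0$ such that the following holds with probability at least $1-\delta/2$. We have $\Delta=O(m\ln2k)\,OPT/n$, and some pair $(A,\Delta)$ is adequate. If $\Delta=0$, we also find such an $A$.

***Proof:*** Draw independent uniform samples $R,R'$ of size $m$, with replacement. Obtain $A$ by the above procedure on $R$, and put $\Delta=\sum_{y\in R'}d(y,A)$.

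By the Chernoff bound, with probability at least 0.98 every $P_i$ contains at least $m|P_i|/(2n)$ members of $R$. Then
$$cost(A)\le OPT+\sum_i|P_i|\,d(o_i,A)\le OPT+\frac{2n}{m}\sum_{y\in R}\big(d(y,O)+d(y,A)\big).$$
The right side has expectation $O(\ln2k)\,OPT$. Two applications of Markov's inequality give the bound on Δ with probability at least 0.95.

Let $x$ be a further uniform point. It is exchangeable with the members of $R'$, so
$$E\min\{1,d(x,A)/\Delta\}\le E\frac{2d(x,A)}{d(x,A)+\Delta}\le\frac2{m+1}.$$
Hence the pair is adequate with probability at least 0.95.

Repeat this experiment $O(\ln(1/\delta))$ times and take the median Δ. Except with probability $\delta/4$, more than half of the experiments have both properties. The first property survives a decrease of Δ and the second survives an increase, so the median has both.

If the median is zero, return the set $A$ of any experiment with value zero. A set for which $(A,0)$ is not adequate gives value zero with probability at most $e^{-\gamma\alpha m/k}$. Over all experiments, this probability is at most $\delta/4$. ∎

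For $\Delta>0$, write $cost'$ for the cost under the metric $\min\{d,\Delta\}$.

***Theorem 2:*** Let $(A,\Delta)$ be adequate. If $\Delta=0$, then $A$ is optimal. Otherwise $cost'(O)\le3\gamma s_0\Delta$, and every nonempty $S$ with $cost'(S)\le17\gamma s_0\Delta$ satisfies
$$cost(S)\le(1+20\gamma)\,cost'(S)+OPT-cost'(O).$$

***Proof:*** Put $Z=\{x:d(x,A)>\Delta\}$ and $h=\max_i d(o_i,A)$. Adequacy gives $|Z|\le\gamma s_0$ and $\sum_{x\notin Z}d(x,A)\le\gamma s_0\Delta$. Since $O$ is optimal and $d(x,A)\le d(x,O)+h$,
$$\sum_{x\notin Z}d(x,O)\le\gamma s_0(\Delta+h).$$
For an index $i$ attaining $h$, sum $h\le d(x,O)+d(x,A)$ over $P_i\setminus Z$. This gives $(1-\gamma)h\le\gamma(2\Delta+h)$, so $h\le\Delta$. The first two claims follow.

For each $i$, the triangle inequality gives
$$s_0\min\{\Delta,d(o_i,S)\}\le cost'(S)+cost'(O)\le20\gamma s_0\Delta .$$
Thus $d(o_i,S)\le20\gamma\Delta$. At most $cost'(S)/\Delta$ points have $d(x,S)>\Delta$, and each of them satisfies
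$$d(x,S)-\Delta\le(d(x,O)-\Delta)^++20\gamma\Delta,$$
where $y^+=\max\{y,0\}$. Summing proves the last claim. ∎

## 3. IMPROVED ALGORITHM

The main procedure works on a set $Q$ of $N\ge\gamma^{-20}$ points with distances in $[0,1]$. Distinct points may be at distance zero. The procedure is given $k\le N$ and a number $s\in[1,N]$, which bounds the subset sizes from below. In Theorem 9, $Q$ will be a sample of $P$, most of which is never actually drawn. Put
$$\Gamma=\lceil20\ln N/\gamma\rceil,\qquad p=\Gamma^{-4},$$
$$F_j=N(1+\gamma)^{-j},\qquad f_j=(1+\gamma)^4F_j,\qquad \tau_j=\frac{12f_j}{\gamma s}.$$
Let $J$ be the first index with $F_J\le1/N$. Since γ is small,
$$J\le\Gamma,\qquad\Gamma^{10}\le N,\qquad(1+\gamma)^{-\Gamma}\le N^{-10},\qquad\tau_j/F_j\le\Gamma/s.$$
Let $\theta_i=1$ for $i<\Gamma$, and $\theta_i=(1+\gamma)^{-5}$ for $i\ge\Gamma$.

There are $J$ rounds, and we omit the index of the current round. For the current center set $S$, define
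$$b_x=\min\{1,d(x,S)\},\qquad a_x=\min\{b_x,\tau\},\qquad g(x,t)=(a_x-d(x,t))^+,$$
with $b_x=1$ when $S$ is empty. None of these quantities ever increases. Opening $t$, that is, adding it to $S$, decreases $a_x$ by exactly $g(x,t)$.

1) Set $S=\emptyset$. Give each $x\in Q$ a counter $\ell_x=0$ and an independent rate-one Poisson process of *marks* on $[0,\infty)$.

2) In each round $j=1,\dots,J$, run a root call of depth 0 for one unit of its own time. While it runs, each $\ell_x$ grows at speed $\Gamma^2a_x/F$.

3) When a counter $\ell_t$ reaches a mark while a call of depth $i-1$ is running, suspend that call and start a new call, a *visit* to $t$ of depth $i$. The visit first tosses a coin and opens $t$ with probability $p$. It then runs for one unit of its own time, during which each $\ell_x$ grows at speed $\theta_i\,g(x,t)/F$. Afterwards the suspended call resumes. Speeds always use current values.

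4) Stop and return $S$ when $|S|=k$, when a visit of depth $6\Gamma$ has tossed its coin, or when round $J$ ends. If $S$ is empty, return any point.

Thus visits to $x$ occur at a rate equal to the speed of $\ell_x$. We analyze the running time first. We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $N^{10}$ with probability at most $N^{-10}$.

**Lemma 3:** Except with probability $N^{-8}$, all counters stay at most $H=2\Gamma^7/s$. The procedure can be simulated in time $O(\Gamma^{12}kN/s)$, with error probability at most $N^{-7}$.

***Proof:*** Fix $x$ and a round. For the $v$-th visit, say to $t$, let $g_v\in[0,\tau]$ be $g(x,t)$ just before the toss, and let $\xi_v\in\{0,1\}$ be the result. Then $\sum\xi_vg_v\le\tau$, since this sum is the decrease of $a_x$. As $1-e^{-y}\ge y/2$ on $[0,1]$, the process
$$\exp\Big(\frac p{2\tau}\sum g_v-\frac1\tau\sum\xi_vg_v\Big)$$
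is a supermartingale. So $\sum g_v\le\Gamma\tau/p$, except with probability $N^{-10}$. The round then adds at most $(\Gamma^2+\Gamma^5)\tau/F\le2\Gamma^6/s$ to $\ell_x$. A union bound proves the first claim.

The simulation generates only the marks in $[0,H]$. Their number is Poisson with mean $NH$, and each has a uniform owner and a uniform position. We store $b_x$ and $\ell_x$ only for owners. Whenever a call starts or resumes, a scan of the marks computes the speeds, finds the next event and advances the counters.

We abandon the simulation if there are more than $2NH$ marks or more than $k\Gamma^5$ visits. Both events have probability at most $N^{-10}$ by Chernoff bounds, the second because $k$ successful tosses end the run. The time is $O(k\Gamma^5\cdot NH)$. ∎

We now give four lemmas for the approximation ratio. Call a round *safe* if at its start there is a vector $u\ge0$ with
$$a_x\le2Fu_x,\qquad\sum_tg(x,t)u_t\le fu_x\quad(x\in Q),\qquad\sum_xu_x\le N^2.\tag{1}$$
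These inequalities then hold throughout the round. The algorithm never computes $u$.

**Lemma 4:** Except with probability $N^{-6}$, every round that starts is safe and depth $6\Gamma$ is never reached.

***Proof:*** Round 1 is safe, with all $u_x=1$.

In a given round, let $V_i$ be the multiset of points visited at depth $i$. Let $\ell^i_t$ be the growth of $\ell_t$ while calls of depth $i-1$ run. Fix $x$, $i\le\Gamma$ and $r>0$, and put $\varphi(t)=(r-d(x,t))^+$. The process
$$\exp\Big(\sum_t\ell^i_t\big(1-e^{-\gamma\varphi(t)/r}\big)-\frac\gamma r\sum_{t\in V_i}\varphi(t)\Big)$$
is the usual exponential supermartingale of a point process. Hence, except with probability $N^{-10}$,
$$(1-\gamma)\sum_t\ell^i_t\varphi(t)\le\sum_{t\in V_i}\varphi(t)+\Gamma r.\tag{2}$$
In a round, $a_x$ has at most $N+2$ possible values. Except with probability $N^{-7}$, inequality (2) therefore holds for all rounds, all $x$ and $i\le\Gamma$, and all these values of $r$. Assume this, and assume that all counters are at most $H\le N$.

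Consider a completed round. Take $a$ and $g$ at its end, and let $M$ be the matrix $g/F$. Every call ran for a full unit of time, and $a,g$ only decreased. So $\ell^1\ge\Gamma^2a/F$, and $\ell^{i+1}_x\ge\sum_{t\in V_i}M_{xt}$ for $1\le i<\Gamma$. By (2),
$$(1-\gamma)M\ell^i\le\ell^{i+1}+\Gamma a/F\qquad(1\le i<\Gamma).$$
Also $M\ell^\Gamma\le N^2a/F$, because $g(x,t)\le a_x$. For $u=\sum_{i=1}^\Gamma(1+\gamma)^{-i}\ell^i$ we get
$$(1-\gamma)Mu\le(1+\gamma)u-\ell^1+(\Gamma/\gamma+1)\,a/F\le(1+\gamma)u.$$
Thus $Mu\le(1+\gamma)^3u$. Moreover $u\ge a/F$ and $\sum u_x\le N^2$. Since $f_{j+1}=(1+\gamma)^3F_j$, the next round is safe.

Finally, condition on the start of a safe round. The vector of expected numbers of visits of depth 1 is at most $2\Gamma^2u$. By (1), passing from depth $i$ to depth $i+1$ multiplies such a bound by at most $\theta_i(1+\gamma)^4$. The expected number of visits of depth $6\Gamma$ is therefore at most
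$$2\Gamma^2N^2(1+\gamma)^{24\Gamma-25\Gamma}\le2\Gamma^2N^{-8}.$$
Summing over the rounds completes the proof. ∎

The next lemma compares the openings of a point with the decrease of its own distance.

**Lemma 5:** Let $\sigma\le\sigma'$ be stopping times in one round. Let $n_x$ be the number of openings of $x$ in $(\sigma,\sigma']$, and let $D_x$ be the decrease of $a_x$ in this interval. Conditionally on the history at σ,
$$f\,En_x\le(1+\gamma)^4\big(ED_x+2\Gamma^{-2}a_x(\sigma)\big),\tag{3}$$
$$ED_x\le(1+\gamma)f\,En_x+2\Gamma^{-2}a_x(\sigma).\tag{4}$$

***Proof:*** Let $L$ be the growth of $\ell_x$ in the interval. Let $G$ be the sum of $g(x,t)$ over the visits starting in the interval, each evaluated just before its toss. The tosses are independent of the past, so $En_x=p\,EL$ and $ED_x=p\,EG$.

At time σ, the root call and at most $6\Gamma$ visits are unfinished. Each later visit contributes to $FL$ at most its term in $G$. Hence $FL\le G+(\Gamma^2+6\Gamma)a_x(\sigma)$, which gives (3).

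Conversely, consider a visit that starts and finishes in the interval. It contributes to $(1+\gamma)^5FL$ at least its term in $G$, minus the decrease of $a_x$ from just before its toss to its finish. Visits of the same depth occupy disjoint time intervals, so for each depth these decreases total at most $a_x(\sigma)$. For each depth at most one visit is unfinished at $\sigma'$, and its term is at most $a_x(\sigma)$. Hence $G\le(1+\gamma)^5FL+12\Gamma a_x(\sigma)$, which gives (4). ∎

Now fix a set $C\subseteq Q$ of $q\ge s$ points, and a center $o$ at distance at most 1 from each of them. The center may lie outside $Q$, in a larger metric space. Put $r_x=d(x,o)$ and $c=\sum_{x\in C}r_x$. Sums over $x$ below range over $C$, and $y^-=\max\{-y,0\}$.

**Lemma 6:** There are a number $z\ge c/q$ and weights $\omega_x=\omega_x(f)\le1$ such that, for all $f>0$:

(a) $\sum\omega_x=0$. As $f$ decreases, $\omega_x$ keeps its sign and $|\omega_x|$ does not decrease.

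(b) $\omega_x\ge\min\{1,q(r_x-z)/f\}$.

(c) $qz+2\sum\omega_x^-r_x\le5c/3$.

(d) $\sum|\omega_x|\le2q\min\{1,c/f\}$ and $f\omega_x^-\le c$.

***Proof:*** Let $\bar r=c/q$ and $\mu=\sum(\bar r-r_x)^+=\sum(r_x-\bar r)^+$. If $\mu=0$, take $z=\bar r$ and all weights zero. Otherwise, for $z\ge\bar r$, define
$$\omega_x^+=\min\{1,q(r_x-z)^+/f\},\qquad W=\sum\omega^+_x,\qquad\omega_x^-=W(\bar r-r_x)^+/\mu .$$
Since $W\le q\mu/f$, we have $\omega_x^-\le q(\bar r-r_x)^+/f$. Properties (a), (b) and (d) follow.

To choose $z$, scale so that $\bar r=1$. Let $\eta<1$ be the mean of the radii below 1, and let $\pi(z)$ be the fraction of radii above $z$. The weights $\omega_x^-$ favor smaller radii, so
$$\sum\omega_x^-r_x\le W\eta\le q\,\pi(z)\,\eta .$$
It suffices to find $z\in[1,5/3]$ with $z+2\eta\pi(z)\le5/3$. Suppose there is none. Then $\eta>0$, and $\pi(z)>(5/3-z)/(2\eta)$ on this interval. Consequently
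$$\frac1{9\eta}\le\int_1^\infty\pi(z)\,dz=\frac\mu q\le(1-\eta)(1-\pi(1))<(1-\eta)\Big(1-\frac1{3\eta}\Big).$$
This says $1<(3-3\eta)(3\eta-1)$, which is impossible because the two factors sum to 2. ∎

With the current value of $f$, define
$$X=\sum b_x,\qquad Y=\sum\omega_xb_x-\sum|\omega_x|r_x .$$
Put $B=\min\{1,d(o,S)\}$, so that $|b_x-B|\le r_x$. By (a), $Y=\sum\big(\omega_x(b_x-B)-|\omega_x|r_x\big)$, and every term is nonpositive. By (c), $\sum|\omega_x|r_x\le4c/3$. Hence
$$-3c\le Y\le0,\quad\text{and $Y$ does not increase when a new round starts.}\tag{5}$$

**Lemma 7:** At every moment of a safe round with $f\ge\gamma c$:

(i) $a_x=b_x$ whenever $\omega_x<1$.

(ii) $X\le\frac83c+Y+f$.

(iii) $X\le\frac83c+Y+f\omega_t$ for every $t\in C\cap S$.

(iv) $\sum|\omega_x|b_x\le12c$.

***Proof:*** Put $v_x=1-\omega_x\ge0$, so that $\sum v_x=q$. Let $C'=\{x\in C:v_x>0\}$ and $U=\sum v_x(a_x-r_x)$. We first show, by the Collatz–Wielandt comparison for nonnegative matrices, that
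$$U\le f+qz.\tag{6}$$
If not, then (b) gives, for every $t\in C'$,
$$\sum_xv_xg(x,t)\ge U-qr_t>f+q(z-r_t)\ge fv_t .$$
Since $U>0$, some $t\in C'$ has $a_t>0$ and thus $u_t>0$. Multiply by $u_t$ and sum over $C'$. We obtain $\sum_xv_x\sum_tg(x,t)u_t>f\sum_xv_xu_x$, contrary to (1).

By (6) and (c), $\sum v_xa_x\le f+3c$. So some $y\in C'$ has $a_y\le(f+3c)/q<\tau$, and then $b_y=a_y$. By (b) and (c), all radii in $C'$ are at most $(f+2c)/q$. Every $x\in C'$ therefore has
$$b_x\le b_y+r_y+r_x\le(3f+7c)/q<\tau .$$
This proves (i).

Now $U=\sum v_x(b_x-r_x)$, and (c) gives
$$X=U+c+2\sum\omega_x^-r_x+Y\le\tfrac83c+Y+(U-qz).$$
With (6) this proves (ii). If $t\in C\cap S$, then $b_x-r_x\le r_t$ for all $x$, so $U\le qr_t$. Thus $U-qz\le\min\{f,q(r_t-z)\}\le f\omega_t$, which proves (iii).

Finally, (ii) gives $B\le(X+c)/q\le(f+4c)/q$. By (d), $B\sum|\omega_x|\le10c$. Adding $\sum|\omega_x|r_x\le4c/3$ proves (iv). ∎

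***Theorem 8:*** Suppose that $Q$ is divided into $k$ sets of at least $s$ points, each with a center as above, and let $c^*$ be the sum of their costs. Then the simulated procedure satisfies
$$E\sum_{x\in Q}d(x,S)\le(8/3+O(\gamma))\,c^*+O(1).$$

***Proof:*** We analyze the exact procedure, and additionally stop it just before any unsafe round. Costs are at most $N$, so by Lemmas 3 and 4 this changes the expectation by $O(1)$.

Fix one of the sets $C$. Note that $f_1\ge N\ge c$. Let σ be the first moment at which one of the following happens:

- $C$ is *hit*: a point $t\in C$ is opened.
- $C$ is *released*: the run is about to start a round with $f<\gamma c$.
- $C$ is *missed*: the run ends and neither of the above has happened.

Lemma 7 applies up to and including σ. At a release we use the value of $f$ from the round just finished, which is below $2\gamma c$. In all three cases,
$$X(\sigma)-f\,1_{\rm missed}\le(\tfrac83+2\gamma)c+Y(\sigma)+f\omega_t1_{\rm hit}.\tag{7}$$

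*The period up to σ.* Put $K^\pm=E[f\omega_t^\pm1_{\rm hit}]$. Let $G^\pm$ be the expected sum of all decreases of the values $b_x$ up to σ, each multiplied by the current $\omega_x^\pm$.

Apply Lemma 5 from the start of each round to its end or to σ, whichever comes first. A decrease of $a_x$ within a round is at most the decrease of $b_x$. The two are equal when $\omega_x<0$, by Lemma 7(i). Multiply (3) by $\omega_x^+$ and (4) by $\omega_x^-$, and sum over points and rounds. Lemma 7(iv) and $2J\Gamma^{-2}\le\gamma$ give
$$K^+\le(1+\gamma)^4(G^++12\gamma c),\qquad G^-\le(1+\gamma)K^-+12\gamma c .$$
By (5), $-3c\le EY(\sigma)\le G^--G^+$. Lemma 6(d) gives $K^-\le c$, so $G^-$, $G^+$ and $K^+$ are in turn $O(c)$. Therefore
$$E[Y(\sigma)+f\omega_t1_{\rm hit}]\le(K^+-G^+)+(G^--K^-)\le O(\gamma)c .$$
From (7) we obtain
$$E[X(\sigma)-f\,1_{\rm missed}]\le(\tfrac83+O(\gamma))c,\qquad E[X(\sigma)1_{\rm not\ missed}]\le3c+K^+=O(c).\tag{8}$$

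*The period after σ.* Charge the current $f$ for each opening in $C$ after σ, and let $T_C$ be the total charge. Let $X_{\rm end}$ be the final value of $X$. Summing (3) over the points of $C$ and the remaining parts of rounds gives, conditionally on the history at σ,
$$ET_C\le(1+\gamma)^4\big(X(\sigma)-EX_{\rm end}+\gamma X(\sigma)\big).$$
So the conditional expectation of $X_{\rm end}+T_C$ is at most $(1+\gamma)^5X(\sigma)$. If $C$ is missed, then $X_{\rm end}=X(\sigma)$ and $T_C=0$. Let $f_{\rm end}$ be the final value of $f$. By (8),
$$E[X_{\rm end}+T_C-f_{\rm end}1_{\rm missed}]\le(\tfrac83+O(\gamma))c.\tag{9}$$

*Summing over the sets.* It remains to bound $\sum_C(f_{\rm end}1_{C\ \rm missed}-T_C)$.

Suppose $k$ centers were opened. The number of sets without a center then equals the number of openings that were not the first in their set. Each such opening was charged at least $f_{\rm end}$, so the sum is nonpositive.

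If round $J$ was completed, the sum is at most $kf_J\le2$. Any other ending has probability at most $N^{-6}$, and the sum is always at most $kf_1\le2N^2$. Adding (9) over all sets proves the theorem. ∎

***Theorem 9:*** Let $P$ be α-balanced, let α be given, and let $0<\varepsilon,\delta<1/2$. There is a randomized algorithm which returns at most $k$ points of $P$ whose cost is at most $(8/3+\varepsilon)OPT$ with probability at least $1-\delta$. Its running time is
$$\frac{k^2}{\alpha}\Big(\frac1\varepsilon\ln\frac{k}{\alpha\varepsilon\delta}\Big)^{O(1)},$$
where the exponent is an absolute constant.

***Proof:*** Compute Δ by Theorem 1 and assume its conclusions. If $\Delta=0$, return $A$, which is optimal by Theorem 2. Otherwise use the metric $\min\{d/\Delta,1\}$. Write $\psi(S)=cost'(S)/(n\Delta)$ for the average cost over $P$ in this metric. Put
$$\zeta=\frac{\gamma}{m\ln2k},\qquad N=\lceil(k/\zeta)^{20}\rceil,\qquad s=\frac{\alpha N}{2k}.$$

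Let $Q$ consist of $N$ independent uniform points of $P$, and run the procedure on $Q$. Only owners of marks need to be drawn. By Lemma 3, this takes time $O(\Gamma^{12}k^2/\alpha)$.

With probability at least 1/2, the sample has three properties:

- Each $P_i$ contains at least $s$ of its members.
- The average cost of $O$ over $Q$ is at most $\psi(O)+\zeta$.
- Every nonempty set $S$ of at most $k$ members has average cost over $Q$ at least $\psi(S)-\zeta$.

The first two follow from the Chernoff and Hoeffding bounds. The third is the standard sampling argument (compare [9]). Fix the positions of $S$ in the sample and condition on the points there. The other points remain independent, and $k/N\le\zeta/2$. So the failure probability is $e^{-\Omega(N\zeta^2)}$, which allows a union bound over the at most $N^k$ choices of positions.

By Theorem 8 and Markov's inequality, one run thus gives, with probability at least $\gamma/4$,
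$$\psi(S)\le(8/3+O(\gamma))\,\psi(O)+O(\zeta).\tag{10}$$
Make $O(\gamma^{-1}\ln(1/\delta))$ independent runs. Except with probability $\delta/4$, one of them satisfies (10).

Evaluate all outputs on a fresh sample of size $O\big(\frac1{\gamma\zeta}\ln\frac1{\gamma\delta}\big)$, and return the best. By Bernstein's inequality, except with probability $\delta/4$, every estimate is within $\gamma\psi(S)+\zeta$ of $\psi(S)$. The returned set then satisfies (10) with larger constants. Evaluating one output at one point takes $O(k)$ time, so the total time is as stated.

Finally, $\zeta n\Delta=O(\gamma)OPT$ by Theorem 1, and $\zeta n=O(\gamma^2)s_0$ by the choice of $m$. The latter bound, (10) and $cost'(O)\le3\gamma s_0\Delta$ give $cost'(S)\le17\gamma s_0\Delta$. So Theorem 2 applies, and
$$cost(S)\le(8/3+O(\gamma))\,cost'(O)+O(\gamma)OPT+OPT-cost'(O)\le(8/3+\varepsilon)OPT.\qquad∎$$

Compared with the theorem stated in [1], the ratio no longer depends on $k$ or α. For fixed ε, the running time is smaller by a factor $n/\alpha$, up to logarithms. Also, every input is $(k/n)$-balanced, because each optimal center can be assigned to itself. Theorem 9 therefore gives ratio $8/3+\varepsilon$ on arbitrary inputs in time $nk\,(\varepsilon^{-1}\ln(n/\delta))^{O(1)}$.

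## 4. A LOWER BOUND ON THE RUNNING TIME

We combine hidden equivalence classes, as in [7], with one rare subset, as in [8, 10].

***Theorem 10:*** Let $k\ge2$, $\alpha\le1/8$, $\rho\ge1$ and $n\ge C_2(k/\alpha)\ln k$, where $C_2$ is a large absolute constant. Suppose an algorithm achieves ratio ρ with probability at least 2/3 on every α-balanced input of $n$ points. Then it makes more than $k^2/(100\alpha)$ distance queries in the worst case.

***Proof:*** Give each point an independent uniform color from $\{1,\dots,k-1\}$, and call this the base coloring. Independently, put each point into a set $Z$ with probability $\beta=2\alpha/k$, and recolor $Z$ with color $k$. Distinct points have distance $1/(2\rho n)$ if their colors agree, and distance 1 otherwise.

With probability at least 0.95, all $k$ classes have at least $\alpha n/k$ points. The input is then α-balanced, and every solution of ratio ρ contains a point of $Z$. So the output meets $Z$ with probability greater than 0.6.

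Suppose the algorithm makes at most $T$ queries. Fix its random choices, and consider its run on the base coloring, limited to $T$ queries and $k$ output points. This run is independent of $Z$. Call a point *matched* if the run queries it together with another point of its color.

Fix $x$ and the colors of all other points. Consider the reference run in which $x$ has a color of its own, and suppose it compares $x$ with $h$ different colors. The base run agrees with the reference run until $x$ is matched. Hence $x$ is matched with probability $h/(k-1)$. The expected number of queries involving $x$ is at least
$$\sum_{i=1}^h\Big(1-\frac{i-1}{k-1}\Big)\ge\frac h2 .$$
Each query involves two points, so the expected number of matched points is at most $4T/(k-1)$.

Recoloring changes an answer only if a matched point lies in $Z$, or both points of a query lie in $Z$. If no answer changes, the output is that of the base run. So the output meets $Z$ with probability at most
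$$\frac{4\beta T}{k-1}+\beta^2T+k\beta\le\frac{17\alpha T}{k^2}+\frac14 .$$
For $T\le k^2/(100\alpha)$ this is at most 0.42, a contradiction. ∎

## CONCLUSION

On α-balanced inputs with known α, ratio $8/3+\varepsilon$ can be reached in time independent of $n$. For fixed ε and the parameters of Theorem 10, this time is within logarithmic factors of what any finite ratio requires.

Two limitations remain. The logarithmic factors are large, so the algorithm as stated is of theoretical interest. We also do not claim that 8/3 is the best ratio in this time. No algorithm with time independent of $n$ can achieve a fixed ratio below 2: take $k=1$ and all distances equal to 2, except for one hidden point at distance 1 from the others. The best ratio achievable in nearly optimal time thus lies between 2 and 8/3.
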